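# Fast Rates Along the Regularization Path: A Threshold at λ = 1/√n

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a regularization parameter λ fixed in advance, the objective of a regularized linear predictor converges at rate 1/(λn), uniformly over predictors. We ask what is lost when λ is chosen after seeing the sample. For data in the unit ball of a Hilbert space, and for a class of convex Lipschitz losses that includes the hinge and logistic losses, the rate holds for all λ simultaneously with an extra factor of log(e + λ²n). Tuning is therefore free when λ ≤ 1/√n. For the hinge loss and 1/√n ≤ λ ≤ 1/8, no estimator can avoid this factor in the worst case, even on the window [λ/2, λ]. If the margins of k groups of examples are also tuned, the factor becomes 1 + k log(1 + (λ²n/k)^{1/3}). This is optimal for the hinge loss when 1/(k√n) ≤ λ ≤ 1/(8k) and 8k⁵ ≤ λn².

## 1 Introduction

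We are given n i.i.d. examples (x, y), with x in the unit ball of a separable Hilbert space, and a loss ℓ(s, y) that is convex and 1-Lipschitz in s. The goal is to minimize

$$F_\lambda(w)=\tfrac\lambda2\|w\|^2+\mathbb E\,\ell(\langle w,x\rangle,y). \tag{1}$$

Write $\hat F_\lambda$ for the same expression with the sample average $\hat{\mathbb E}$ in place of $\mathbb E$, and $w_\lambda,\hat w_\lambda$ for the two minimizers. Data of norm at most B are covered by replacing λ with λ/B².

Sridharan, Shalev-Shwartz and Srebro (2008) showed that empirical regret controls expected regret. For each fixed λ, with probability at least 1 − δ and uniformly over w,

$$F_\lambda(w)-F_\lambda(w_\lambda)\le 2\big(\hat F_\lambda(w)-\hat F_\lambda(\hat w_\lambda)\big)+O\Big(\frac{1+\log(1/\delta)}{\lambda n}\Big). \tag{2}$$

Uniformity over w lets the optimization algorithm be arbitrary. But a path-following algorithm returns solutions for all λ at once, and λ is then selected using the same data. Is (2) also uniform over λ?

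The direct approach is a union bound. A grid of spacing 1/n is fine enough to preserve (2), and it costs a factor of log(e + λn). We show that the correct factor for the SVM is log(e + λ²n). It is constant up to λ = 1/√n, which is the range used in oracle inequalities.

We also allow k groups of examples to have separately tuned margins. The union bound then costs k log(e + λn), whereas we obtain the following.

| Range of λ | Factor, up to constants |
|---|---|
| λ ≤ 1/(k√n) | 1 |
| 1/(k√n) ≤ λ ≤ √(k/n) | (k²λ²n)^{1/3} |
| λ ≥ √(k/n) | k log(e + λ²n/k) |

At λ = 1/√n, for instance, the factor is k^{2/3} rather than k log n. The upper bounds hold for losses whose tangent lines have bounded intercepts. For the hinge loss, the last two rows are optimal over all estimators, provided 8kλ ≤ 1 and 8k⁵ ≤ λn².

The upper bounds come from one general result: to obtain a rate of 1/n over a family of convex losses, it suffices to count the losses at a resolution of about 1/√n. Throughout, C denotes a universal constant that may change between occurrences, and ‖·‖₂ is the L₂ norm under the data distribution.

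## 2 Concentration for Families of Convex Losses

In this section λ = 1, and the loss ranges over a family $\mathcal L$. The label space is arbitrary. We write $F_\ell,\hat F_\ell,w_\ell,\hat w_\ell$ for the objectives and minimizers associated with ℓ. We need two conditions.

**Condition 1.** Every $\ell\in\mathcal L$ is measurable, convex and 1-Lipschitz in its first argument, and ℓ(0, ·) is bounded.

Let N(ε) be the least number of sets of diameter at most ε, in the supremum norm, that partition $\mathcal L$.

**Condition 2.** The number M ≥ 1 satisfies

$$\int_0^1\sqrt{\log N\big(u^2\sqrt{M/n}\big)}\,du\le\sqrt M .$$

**Theorem 1.** *Under Conditions 1 and 2, for any a ∈ (0, 1] and δ ∈ (0, 1), with probability at least 1 − δ, all $\ell\in\mathcal L$ and all w satisfy*

$$F_\ell(w)-F_\ell(w_\ell)\le(1+a)\big(\hat F_\ell(w)-\hat F_\ell(\hat w_\ell)\big)+\frac{C(M+\log(1/\delta))}{an}$$

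*and*

$$\hat F_\ell(w)-\hat F_\ell(\hat w_\ell)\le(1+a)\big(F_\ell(w)-F_\ell(w_\ell)\big)+\frac{C(M+\log(1/\delta))}{an}.$$

Two losses at distance $n^{-1/2}$ can have minimizers $n^{-1/4}$ apart, while the statistical error of each minimizer is of order $n^{-1/2}$. We therefore cannot localize around a common minimizer. Instead, we show that convexity keeps the excess losses around the two minimizers close.

### 2.1 Proof of Theorem 1

We use the following standard tools.

*Generic chaining* (Talagrand, 2014, Chapter 2). For a pseudometric space (T, d), let γ₂(T, d) be the infimum of $\sup_t\sum_{j\ge0}2^{j/2}\operatorname{diam}B_j(t)$ over increasing sequences of partitions with $|\mathcal B_0|=1$ and $|\mathcal B_j|\le2^{2^j}$. Here $B_j(t)$ is the cell containing t.

- A process with subgaussian increments for d satisfies $\mathbb E\sup_t|X_t-X_{t_0}|\le C\gamma_2(T,d)$.
- Up to constants, γ₂ is at most Dudley's entropy integral, and it is subadditive over products with the sum metric.
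- For any distribution Q on the unit ball, the majorizing measure theorem gives

$$\gamma_2\big(\{\|v\|\le1\},\ \|\langle v-v',\cdot\rangle\|_{L_2(Q)}\big)\le C, \tag{3}$$

since the corresponding Gaussian supremum has mean at most $(\mathbb E_Q\|x\|^2)^{1/2}\le1$.

*Talagrand's inequality* (Bousquet, 2002). Let $Z=\sup_f|(\mathbb E-\hat{\mathbb E})f|$ over a countable class with |f| ≤ b and ‖f‖₂ ≤ σ. With probability at least $1-e^{-\xi}$,

$$Z\le2\,\mathbb EZ+C\big(\sigma\sqrt{\xi/n}+b\,\xi/n\big). \tag{4}$$

We now suppress y in the notation. Put $s_\ell=\langle w_\ell,x\rangle$. By the optimality of $w_\ell$, there is a measurable choice of subgradients $\alpha_\ell\in\partial\ell(s_\ell)$ with $w_\ell=-\mathbb E[\alpha_\ell x]$. For a direction v, let $t=\langle v,x\rangle$ and

$$g_{\ell,v}=\ell(s_\ell+t)-\ell(s_\ell),\qquad D_{\ell,v}=g_{\ell,v}-\alpha_\ell t\ge0 .$$

Expanding the square gives

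$$F_\ell(w_\ell+v)-F_\ell(w_\ell)=\tfrac12\|v\|^2+\mathbb ED_{\ell,v}. \tag{5}$$

Let $\mathcal T_r$ be the set of pairs (ℓ, v) for which (5) is at most r²/2, and define

$$\Phi(r)=\sup_{(\ell,v)\in\mathcal T_r}\big|(\mathbb E-\hat{\mathbb E})g_{\ell,v}\big| .$$

On $\mathcal T_r$ we have ‖v‖ ≤ r, $|g_{\ell,v}|\le r$ and $\mathbb ED_{\ell,v}\le r^2/2$. Our first lemma compares the excess losses of two nearby problems.

**Lemma 2.** *Suppose $\|\ell-\tilde\ell\|_\infty\le\epsilon$. Then $\|w_\ell-w_{\tilde\ell}\|^2\le2\epsilon$. If also ε ≥ r² and $(\ell,v),(\tilde\ell,\tilde v)\in\mathcal T_r$, then*

$$\|g_{\ell,v}-g_{\tilde\ell,\tilde v}\|_2\le2\|\langle v-\tilde v,x\rangle\|_2+6\sqrt{r\epsilon}.$$

*Proof.* Drop the subscripts, and mark quantities belonging to $\tilde\ell$ with a tilde. Let

$$U=\ell(\tilde s)-\ell(s)-\alpha(\tilde s-s)\ge0,$$

and define $\tilde U$ symmetrically. Adding two instances of (5) gives

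$$\|w-\tilde w\|^2+\mathbb EU+\mathbb E\tilde U=F_\ell(\tilde w)-F_\ell(w)+F_{\tilde\ell}(w)-F_{\tilde\ell}(\tilde w)\le2\epsilon .$$

This proves the first claim and shows that $\mathbb EU\le2\epsilon$.

Now evaluate the subgradient inequality for α at the point $\tilde s+t$:

$$\alpha t\le\ell(\tilde s+t)-\ell(\tilde s)+U\le\tilde g+|t-\tilde t|+2\epsilon+U .$$

Since g = αt + D and $g-\tilde g\le2r$, it follows that

$$(g-\tilde g)_+\le|t-\tilde t|+\min\{2r,\ D+U+2\epsilon\}.$$

The minimum has second moment at most 2r(r²/2 + 4ε) ≤ 9rε. Exchanging the two problems bounds the negative part in the same way. ∎

The first claim makes $g_{\ell,v}$ continuous in (ℓ, v) for the supremum norm. Since $\mathcal L$ is totally bounded, all suprema below can be taken over countable sets.

The second lemma treats losses that are expanded around a common point.

**Lemma 3.** *Let $r\ge\sqrt{M/n}$, let $A\subseteq\mathcal L$ have diameter at most r, and fix w. Then*

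$$\mathbb E\sup_{\ell\in A,\ \|v\|\le3r}\big|(\mathbb E-\hat{\mathbb E})[\ell(\langle w+v,x\rangle)-\ell(\langle w,x\rangle)]\big|\le Cr\sqrt{M/n}.$$

*Proof.* Symmetrize and condition on the sample, with empirical distribution Q. The resulting Rademacher average vanishes at v = 0. It has subgaussian increments for the metric

$$n^{-1/2}\big(\|\langle v-\tilde v,\cdot\rangle\|_{L_2(Q)}+2\|\ell-\tilde\ell\|_\infty\big).$$

By (3), the v factor contributes at most Cr/√n. The ℓ factor contributes at most C/√n times

$$\int_0^r\sqrt{\log N(\epsilon)}\,d\epsilon\le r\int_0^1\sqrt{\log N(ru^2)}\,du\le r\sqrt M. \qquad ∎$$

We combine the two lemmas by chaining with Lemma 2 until the minimizers are close enough for Lemma 3.

**Lemma 4.** *There is a universal C₁ ≥ 1 such that, for each $r\ge\sqrt{M/n}$ and ξ > 0, with probability at least $1-e^{-\xi}$,*

$$\Phi(r)\le C_1r\sqrt{(M+\xi)/n}.$$

*Proof.* We may assume M ≤ n, since Φ(r) ≤ 2r always.

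*Scales.* Put $m_j=2^jM$ and

$$\bar u_j=\inf\{u>0:\log N(ru^2)\le m_j\},\qquad u_j=\min\{1,\bar u_j+2^{-j}\}.$$

Condition 2 gives log N(r) ≤ M. Hence $\bar u_j\le1$ and $\log N(ru_j^2)\le m_j$. For fixed u, summing a geometric series gives

$$\sum_j\sqrt{m_j}\,\mathbf 1\{u<\bar u_j\}\le4\sqrt{\log N(ru^2)}.$$

Integrating over u ∈ (0, 1), we obtain

$$\sum_j\sqrt{m_j}\,u_j\le8\sqrt M. \tag{6}$$

Let K be the first index with $u_K^2\le r$. If K ≥ 1, then $u_{K-1}^2>r$, so (6) gives $rm_K\le128M$. If K = 0, then $m_K=M\le n$. In both cases,

$$r\,m_K/n\le Cr\sqrt{M/n}. \tag{7}$$

*Partitions.* Taking common refinements, we obtain increasing partitions $\mathcal A_j$ of $\mathcal L$ with $\log|\mathcal A_j|\le2m_j$ and cells of diameter at most $ru_j^2$. Let $\mathcal B_j$ be partitions of the unit ball that attain (3) for the data distribution.

Partition $\mathcal T_r$ according to the cell of ℓ in $\mathcal A_j$ and the cell of v/r in $\mathcal B_j$. This gives at most $e^{3m_j}$ cells at level j. Fix a representative in each.

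For a pair (ℓ, v), let $g_j$ be the excess loss of its level-j representative. Let $d_j$ be the L₂ diameter of the excess losses in its level-j cell. For j < K we have $ru_j^2>r^2$, so Lemma 2 gives

$$d_j\le2r\operatorname{diam}B_j(v/r)+6ru_j .$$

Also $d_0\le2r$, and $d_K\le d_{K-1}$ when K ≥ 1. By (3) and (6), every pair satisfies

$$\sum_{j=0}^K\sqrt{m_j}\,d_j\le Cr\sqrt M. \tag{8}$$

*Chaining.* Write

$$g_{\ell,v}=g_0+\sum_{j=1}^K(g_j-g_{j-1})+(g_{\ell,v}-g_K).$$

There are at most $e^{3m_j}$ possible links at level j. Each is bounded by 2r and has L₂ norm at most $d_{j-1}$, where we regard $g_0$ as the level-0 link and set $d_{-1}=r$. Apply Bernstein's inequality and a union bound. Except with probability $\sum_j2e^{-3m_j}$, every link at every level j ≤ K deviates from its mean by at most

$$C\big(d_{j-1}\sqrt{m_j/n}+rm_j/n\big).$$

For the remainder, fix a level-K cell, and let w be the population minimizer of its representative loss. The losses in the cell have diameter at most min{r, r²}. By Lemma 2, both $w_\ell$ and $w_\ell+v$ lie within 3r of w.

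Each $g_{\ell,v}$ in the cell is therefore a difference of two functions covered by Lemma 3. So the supremum over the cell of $|(\mathbb E-\hat{\mathbb E})(g_{\ell,v}-g_K)|$ has mean at most $Cr\sqrt{M/n}$. Apply (4) with $\xi=6m_K$ and take a union bound over cells. Except with probability $e^{-3m_K}$, every remainder deviates by at most

$$C\big(r\sqrt{M/n}+d_K\sqrt{m_K/n}+rm_K/n\big).$$

The failure probabilities sum to less than 1/4. By (7) and (8), $\Phi(r)\le Cr\sqrt{M/n}$ with probability at least 3/4.

Finally, changing one example changes Φ(r) by at most 2r/n. The lower tail in McDiarmid's inequality then gives $\mathbb E\Phi(r)\le Cr\sqrt{M/n}$, and the upper tail gives the lemma. ∎

*Proof of Theorem 1, concluded.* It remains to peel, as in Bartlett, Bousquet and Mendelson (2005) and Sridharan et al. (2008). Put

$$H=M+\log(1/\delta),\qquad r_0=\frac{16C_1}{a}\sqrt{2H/n},\qquad r_i=2^ir_0 .$$

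Apply Lemma 4 at each $r_i$ with ξ = log(1/δ) + i + 1. Since $M+\xi\le2\cdot4^iH$, with probability at least 1 − δ we have $\Phi(r_i)\le ar_i^2/16$ for all i ≥ 0.

Given ℓ and w, let $R(w)=F_\ell(w)-F_\ell(w_\ell)$ and $\hat R(w)=\hat F_\ell(w)-\hat F_\ell(w_\ell)$. Take the least i with $R(w)\le r_i^2/2$. Either i = 0 or $R(w)>r_i^2/8$, so

$$|\hat R(w)-R(w)|\le\frac a2R(w)+\frac{32C_1^2H}{an}. \tag{9}$$

The first inequality of the theorem follows because $\hat R(w)\le\hat F_\ell(w)-\hat F_\ell(\hat w_\ell)$ and 1/(1 − a/2) ≤ 1 + a.

For the second, (9) at $\hat w_\ell$ gives $-\hat R(\hat w_\ell)\le32C_1^2H/(an)$. Add this to the upper bound on $\hat R(w)$ from (9). ∎

## 3 A Sharp Rate for the Tuned SVM Objective

Suppose each example also carries a group index j ∈ {1, …, k}. For λ > 0 and $\tau\in(0,1]^k$, define

$$F_{\lambda,\tau}(w)=\tfrac\lambda2\|w\|^2+\mathbb E\big[\tau_j\,\ell(\langle w,x\rangle/\tau_j,\,y)\big].$$

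For the hinge loss, the term in brackets is $[\tau_j-y\langle w,x\rangle]_+$, so $\tau_j$ is the margin required of group j. Class-dependent margins of this kind are used for imbalanced data (Li and Shawe-Taylor, 2003). The objective (1) is the case k = 1, τ = 1.

We assume that ℓ is convex and 1-Lipschitz, and that its tangent lines have bounded intercepts:

$$|\ell(s,y)-s\alpha|\le1\quad\text{for all } s,\ y \text{ and }\alpha\in\partial\ell(s,y). \tag{10}$$

This holds for the hinge loss, the logistic loss, and the absolute loss with |y| ≤ 1. Define

$$\Pi(\lambda)=k\log\big(1+(\lambda^2n/k)^{1/3}\big).$$

**Theorem 5.** *Let ‖x‖ ≤ 1, and let ℓ be convex, 1-Lipschitz and satisfy (10). For any a ∈ (0, 1] and δ ∈ (0, 1), with probability at least 1 − δ, all λ > 0, $\tau\in(0,1]^k$ and w satisfy*

$$F_{\lambda,\tau}(w)-\min F_{\lambda,\tau}\le(1+a)\big(\hat F_{\lambda,\tau}(w)-\min\hat F_{\lambda,\tau}\big)+\frac{C\,(1+\Pi(\lambda)+\log(1/\delta))}{a\lambda n},$$

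*together with the same inequality with F and $\hat F$ exchanged.*

The next theorem shows that the term Π(λ) cannot be removed by changing the learning rule. An *estimator* is any map, possibly randomized, from the sample and the pair (λ, τ) to a predictor $\tilde w_{\lambda,\tau}$.

**Theorem 6.** *Let ℓ be the hinge loss, and suppose 8kΛ ≤ 1 and 8k⁵ ≤ Λn². In a dimension d = O(k log(e + Λ²n)), for every estimator there is a distribution with ‖x‖ ≤ 1 under which the following holds with probability at least 1/4. For some λ ∈ [Λ/2, Λ] and some $\tau\in[1/2,1]^k$ with $\max_j\tau_j=1$,*

$$F_{\lambda,\tau}(\tilde w_{\lambda,\tau})-\min F_{\lambda,\tau}\ge2^{-21}\,\frac{\Pi(\Lambda)}{\Lambda n}.$$

When Λ ≥ 1/(k√n) we have Π(Λ) ≥ log 2, so the two theorems match up to constants wherever Theorem 6 applies. When λ ≤ 1/(k√n) we have Π(λ) ≤ 1, and Theorem 5 gives the rate of a single fixed λ. For k = 1, Theorem 6 has τ = 1 and concerns the ordinary SVM path.

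Both proofs begin with the rescaling

$$\lambda F_{\lambda,\tau}(w/\lambda)=\tfrac12\|w\|^2+\mathbb E\big[c_j\,\ell(\langle w,x\rangle/c_j,\,y)\big],\qquad c=\lambda\tau. \tag{11}$$

### 3.1 Proof of Theorem 5

Let $\mathcal L_\Lambda$ be the family of losses in (11) with $c\in(0,\Lambda]^k$, treating j as part of the label. It satisfies Condition 1.

The map c ↦ cℓ(s/c, y) is convex on (0, ∞), and its derivative is an intercept of the form (10). It is therefore 1-Lipschitz, and $N(\epsilon)\le\lceil\Lambda/\epsilon\rceil^k$.

For every b > 0,

$$\Big(\int_0^1\sqrt{\log\lceil b/u^2\rceil}\,du\Big)^2\le4\log(1+b).$$

Indeed, for b ≥ 1, Jensen's inequality bounds the left side by log(2b) + 2. For b ≤ 1 the integrand vanishes when u ≥ √b, and rescaling u gives the bound b(log 2 + 2). Hence Condition 2 holds whenever

$$4k\log\big(1+\Lambda\sqrt{n/M}\big)\le M. \tag{12}$$

Put $q=(\Lambda^2n/k)^{1/3}$ and M = 1 + 8Π(Λ). Since log(1 + q) ≥ q/(1 + q), we have $\Lambda\sqrt{n/M}\le q\sqrt{1+q}$. Thus $1+\Lambda\sqrt{n/M}\le(1+q)^2$, and (12) holds.

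For each integer i ≥ 1, let $\Lambda_i$ solve $\Pi(\Lambda_i)=i$. Apply Theorem 1 to $\mathcal L_{\Lambda_i}$ with failure probability $\delta e^{-i}$. Every λ satisfies $\lambda\le\Lambda_i$ for some i ≤ 1 + Π(λ). Dividing by λ undoes (11) and gives the theorem. ∎

### 3.2 Proof of Theorem 6

We construct a distribution whose regularization path moves a collection of points across the margin in every possible pattern. Estimating the path then amounts to estimating all subset sums of a hidden sign vector.

We work with (11), take y = 1, and write the objective as $\frac12\|w\|^2+\mathbb E[c_j-\langle w,x\rangle]_+$. A vector w is optimal if $w=\mathbb E[\beta x]$ for weights β ∈ [0, 1] such that

$$\beta=1\ \text{ when }\langle w,x\rangle<c_j,\qquad\beta=0\ \text{ when }\langle w,x\rangle>c_j. \tag{13}$$

*Parameters.* Let $q=(\Lambda^2n/k)^{1/3}$. If q ≥ 4, put m = ⌊log₄ q⌋ and p = 1. Otherwise put m = 1 and p = q/4. Set

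$$T=2^m,\qquad\rho=\sqrt{k\Lambda},\qquad\gamma=\frac{\rho\sqrt m}{4Tp},\qquad\eta=\sqrt{\frac{km}{4pn}} .$$

In both cases T²p ≤ q and pm ≥ ¼ log(1 + q).

We also have γ ≤ 1/2 and η ≤ 1/2. For q ≥ 4, this follows from ρ ≤ 1 and km ≤ kq³ ≤ n. For q < 4, the assumption 8k⁵ ≤ Λn² gives ρ ≤ q and qn ≥ 4k, which are the two bounds needed.

Finally, 4m ≤ T² implies $(4T^2p^2\eta)^2\le k(T^2p)^3/n\le\Lambda^2$, that is,

$$4T^2p^2\eta\le\Lambda. \tag{14}$$

*The distributions.* Let $\sigma^1,\dots,\sigma^T$ enumerate $\{\pm1\}^m$, and put σ⁰ = 0. Each group has its own orthonormal vectors $e_0,e_1,f_1,\dots,f_m$, and all groups share one further orthogonal unit vector e. The dimension is k(m + 2) + 1.

Fix a hidden $\mu\in\{\pm1\}^{k\times m}$. Draw j uniformly, and then draw x from the following table, using the vectors of group j.

| Name | x | Probability given j |
|---|---|---|
| pin | $2\rho e_0$ | 1/4 |
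| switch 0 | $\rho e_1$ | 1/2 |
| switch i, 1 ≤ i ≤ T | $\rho\big(1+\frac i{4T}\big)e_1+\frac\rho{2\sqrt m}\sum_l(\sigma^i_l-\sigma^{i-1}_l)f_l$ | 1/(8T) |
| probes (l, ±), 1 ≤ l ≤ m | $2\rho e_0+\gamma f_l\pm\frac12e$ | $p(1\pm\eta\mu_{jl})/(16m)$ |
| null | 0 | (1 − p)/8 |

All these points lie in the unit ball, because ρ² ≤ 1/8 and γ ≤ 1/2.

*The path.* Fix any S ⊆ [k] × [m]. For each group j, let i = i(j) be the index for which $\sigma^i_l=-1$ exactly when (j, l) ∈ S. Put

$$W_i=\frac12+\frac1{8T}\sum_{i'=1}^i\Big(1+\frac{i'}{4T}\Big),\qquad c_j=\Lambda W_i\Big(1+\frac{2i+1}{8T}\Big).$$

Then $W_i\in[1/2,21/32]$ and $c_j\in[\Lambda/2,\Lambda]$. The vector c depends on S but not on μ. It equals λτ for $\lambda=\max_jc_j$ and a τ as in the theorem.

In group j, give weight β = 1 to switches 0, …, i, to the probes (l, ±) with (j, l) ∈ S, and to the null point. Give weight zero to the other switches and probes. The active probes have conditional probability π ≤ 1/8. Give the pin the weight β that solves

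$$\beta/4+\pi=c_j/(4\Lambda).$$

The right side lies in [1/8, 1/4], so β ∈ [0, 1].

Let $w=\mathbb E[\beta x]$ and $h=\rho/(16kT\sqrt m)$. The $f_l$ components of the active switches telescope, and in group j we find

$$\langle w,e_0\rangle=\frac{c_j}{2\rho},\qquad\langle w,e_1\rangle=\frac{\rho W_i}k,\qquad\langle w,f_l\rangle=\begin{cases}-h/2,&(j,l)\in S,\\ h,&(j,l)\notin S.\end{cases}$$

The shared coordinate is

$$\langle w,e\rangle=\psi_S(\mu):=\frac{p\eta}{16km}\sum_{(j,l)\in S}\mu_{jl}. \tag{15}$$

We check (13) for each type of point.

- The pin has margin exactly $c_j$, and the null point has margin $0<c_j$.
- For switch i′, the e₁ part of the margin differs from $c_j$ by $\Lambda W_i(2(i'-i)-1)/(8T)$. This is at most −Λ/(16T) if i′ ≤ i, and at least Λ/(16T) otherwise. The $f_l$ parts contribute at most $\rho\sqrt m\,h=\Lambda/(16T)$ in absolute value.
- Probe (l, ±) has margin $c_j+\gamma\langle w,f_l\rangle\pm\psi_S(\mu)/2$. By (14),

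$$\frac{|\psi_S(\mu)|}2\le\frac{p\eta}{32}\le\frac\Lambda{128T^2p}=\frac{\gamma h}2 .$$

The probe's margin is therefore at most $c_j$ if (j, l) ∈ S, and at least $c_j$ otherwise.

Thus w is the minimizer, and (15) holds for every S.

*Reduction to testing.* Let $\tilde\psi_S$ be the e-coordinate of the rescaled estimate $\lambda\tilde w_{\lambda,\tau}$ at the parameters associated with S. Put

$$Z=\max_S|\tilde\psi_S-\psi_S(\mu)|,$$

and let $\hat\mu$ minimize the same expression over all sign matrices. Then $|\psi_S(\mu)-\psi_S(\hat\mu)|\le2Z$ for every S.

Let $d_H$ be the Hamming distance between μ and $\hat\mu$. Taking S to be the larger of the sets $\{\mu>\hat\mu\}$ and $\{\mu<\hat\mu\}$ gives

$$Z\ge\frac{p\eta\,d_H}{32km}. \tag{16}$$

We finish with Assouad's argument (Tsybakov, 2009, Chapter 2). If two values of μ differ in one entry, the Kullback–Leibler divergence between their n-samples is

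$$\frac{np\eta}{8km}\log\frac{1+\eta}{1-\eta}\le\frac{np\eta^2}{2km}=\frac18 .$$

By Pinsker's inequality, their total variation distance is at most 1/4. For uniformly random μ, each entry is therefore estimated incorrectly with probability at least 3/8. Since $d_H\le km$, it follows that $d_H\ge km/8$ with probability at least 2/7. The same probability bound then holds for some fixed μ.

On this event, (16) gives Z ≥ pη/256. By strong convexity, the regret in (11) is, for some S, at least

$$\frac{Z^2}2\ge\frac{pkm}{2^{19}n}\ge\frac{\Pi(\Lambda)}{2^{21}n}.$$

Dividing by λ ≤ Λ completes the proof. ∎

## 4 Oracle Inequalities for Self-Tuned SVMs

We return to the ordinary SVM, with k = 1 and τ = 1, and write $L(w)=\mathbb E[1-y\langle w,x\rangle]_+$. Put

$$t=1+\log(1/\delta),\qquad\Lambda=\sqrt{t/n}.$$

To compete with a predictor $w_o$, Sridharan et al. (2008) choose λ of order $\Lambda/\|w_o\|$. When $\|w_o\|\ge1$, this choice lies in the range where tuning is free. We illustrate how Theorem 5 allows it to be made from the training set.

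For λ ≤ Λ we have Π(λ) ≤ t. Hence there is a number Δ = Ct/n such that, with probability at least 1 − δ,

$$F_\lambda(\hat w_\lambda)-F_\lambda(w_\lambda)\le\Delta/\lambda\qquad\text{for all }\lambda\le\Lambda. \tag{17}$$

Follow the empirical path downward from Λ, and stop at the largest λ ≤ Λ with $\lambda\|\hat w_\lambda\|\le\sqrt{2\Delta}$. This point exists because $\lambda\|\hat w_\lambda\|$ is continuous in λ and is at most $\sqrt{2\lambda}$. At the stopping point, either λ = Λ or $\frac\lambda2\|\hat w_\lambda\|^2=\Delta/\lambda$.

By (17) and strong convexity, $\lambda\|w_\lambda\|\le2\sqrt{2\Delta}$. Since $-\lambda w_\lambda$ is a subgradient of L at $w_\lambda$, every $w_o$ satisfies

$$F_\lambda(w_\lambda)\le L(w_o)+\lambda\|w_\lambda\|\|w_o\|.$$

Combining these facts, for all $w_o$ simultaneously,

$$\begin{aligned}L(\hat w_\lambda)&\le L(w_o)+2\sqrt{2\Delta}\,\|w_o\|+\frac\Delta\lambda-\frac\lambda2\|\hat w_\lambda\|^2\\&\le L(w_o)+C(1+\|w_o\|)\sqrt{\frac{1+\log(1/\delta)}n}.\end{aligned} \tag{18}$$

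We do not claim (18) as a new rate. The stopping rule amounts to a penalty linear in ‖w‖, which Blanchard, Bousquet and Massart (2008) studied for SVMs. Lawrence et al. (2025) obtained adaptivity to an unknown norm without an iterated logarithm. What Theorem 5 adds is a guarantee on the regularized objective at every point of the path, for any selection rule and any optimizer.

Earlier guarantees of this kind that we know of rely on smoothness. Hable (2012) proves asymptotic normality for smooth losses when a data-dependent λ converges to a positive constant. Foster, Sekhari and Sridharan (2018) prove dimension-free uniform convergence of gradients for smooth generalized linear models, and show that it can fail without smoothness. Theorem 1 needs no smoothness, because Lemma 2 compares only directions of small regret.

On the computational side, Giesen et al. (2012) approximate regularization paths to accuracy ε with O(1/√ε) solutions. A union bound over those solutions again has a cost of order log(λn). Gärtner, Jaggi and Maria (2012) construct SVM paths with exponentially many support vector sets. The construction in Section 3.2 is related in spirit, but it uses many support points in order to control how much probability crosses the margin, and by how far.

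Our lower bound is specific to the hinge loss, and its distributions depend on n and Λ. For a smooth loss, or for one fixed distribution, the cost of tuning above the threshold may be smaller.
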